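\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\Wass}{\mathcal W_2}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{One Generator for Every Distribution}
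\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generator Matching learns the generator of a probability path and relies on the Kolmogorov forward equation to recover the path. We show that, even for non-degenerate diffusions, the generator may contain no information about the data. In every dimension $d\ge2$ there is a single generator, with a bounded, uniformly elliptic diffusion matrix and a drift of size $O(1/(1-t))$, whose forward equation connects every probability measure on $\R^d$ to every other. This follows from an $h$-principle: all uniformly elliptic paths with given coefficient bounds and tight initial laws can be modified slightly, keeping their endpoints, so that they have one and the same generator. If the paths have no drift, neither does this generator. As a consequence, smooth, well-posed samplers can drive the training loss to zero while converging to the wrong distribution, chosen at will from the family. In high dimension, any $N$ models with unit diffusion and bounded drift can be merged using a diffusion matrix within $O(\sqrt{\log N/d})$ of the identity.
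\end{abstract}

\section{Introduction}

Generator Matching \cite{GM} trains a generative model by regressing onto the generator of a path from noise to data. Billera, Nordlinder and Murrell \cite{BNM} allow this path to be the law of an image $X_t=\Phi(Y_t)$ of a latent Markov process. In both works the loss identifies a marginal generator $L_t$, and the path solves the Kolmogorov forward equation (KFE) for $L_t$. To conclude that a sampler driven by $L_t$ reaches the data, both assume that the KFE has no other solution. A degenerate example in \cite{BNM} violates this assumption, and its authors ask for a better understanding of such violations. The underlying question is how much of the data distribution the generator determines. One might hope that non-degenerate noise keeps any ambiguity small, or confines it to a few exceptional solutions.

We show that the ambiguity can be total as soon as $d\ge2$ and the diffusion matrix depends on the state. Theorem~\ref{thm:common} takes \emph{all} uniformly elliptic paths with given bounds and tight initial laws, and alters each by an arbitrarily small amount so that their generators coincide. Each path keeps its marginals at a prescribed closed null set of times, including both endpoints. Theorem~\ref{thm:universal} then gives one generator which transports every initial law to every terminal law. Corollary~\ref{cor:loss} shows that no bound on the sampling error can depend only on the loss and the coefficient bounds, even among smooth models. Finally, Theorem~\ref{thm:highdim} merges exponentially many prescribed paths in high dimension with a nearly constant diffusion matrix. The proofs are in the appendices. Beyond textbook material they use only the superposition principle and Krylov's estimate.

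\section{Earlier Work}

\subsection{Generator Matching and Latent Processes}
The framework of \cite{GM} treats drift, diffusion and jump coefficients as learnable parameters. In \cite{BNM} the marginal generator is obtained by conditioning the latent generator on $\Phi(Y_t)$. For It\^o processes this is the Markovian projection of Gy\"ongy \cite{Gy} and Brunick and Shreve \cite{BS}. The counterexample in \cite{BNM} applies a flat smooth map to Brownian motion. The projected generator vanishes at a point, and the KFE acquires a one-parameter family of solutions. Our diffusion matrices are bounded away from zero everywhere.

\subsection{Weak Uniqueness for Non-Degenerate Diffusions}
For bounded, uniformly elliptic coefficients, uniqueness in law holds if the diffusion matrix is continuous, if $d=1$, or if $d=2$ and the coefficients do not depend on time \cite[Chapter~7]{SV}. Sobolev solvability with measurable coefficients is available under the Cordes condition \cite{Co} and, in the plane, under a condition on the trace \cite{DK}. Nadirashvili \cite{Na} showed that uniqueness can fail for time-independent coefficients when $d\ge3$, and Safonov \cite{Sa} gave another construction. These are the closest earlier results. They exhibit distinct solutions for a specially built operator, whereas here the laws are given in advance and one operator attains all of them exactly. We do not use their examples. A recent counterexample to $W^{1,1}$ regularity for this class of operators is in \cite{LST}.

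\subsection{Convex Integration}
We use convex integration with finite laminates and localised plane waves, as developed by M\"uller and \v Sver\'ak \cite{MS} and De Lellis and Sz\'ekelyhidi \cite{DS}. Repeatedly splitting off finished pieces is the idea behind staircase laminates \cite{CFM}. Convex integration gives non-unique transport equations \cite{MSz}, and L\"u \cite{Lu} applies it to infinitely many nonlinear Fokker--Planck equations at once. The new ingredients here are two splittings. The first contracts Hilbert's projective distance for an arbitrary family of solutions, with constants independent of the family. The second is built from an error-correcting code.

\section{Paths with a Common Generator}

\subsection{Marginal Generators of It\^o Processes}

\begin{definition}[Fields and paths]
A \emph{field} is a Borel map $(t,x)\mapsto(a(t,x),b(t,x))$, where $a$ is a symmetric $d\times d$ matrix and $b\in\R^d$. Its generator is
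\[
L_tf=\tfrac12\,a:D^2f+b\cdot\nabla f .
\]
A \emph{path} is a weakly continuous family $(p_t)_{0\le t\le1}$ of probability measures on $\R^d$. The field \emph{generates} the path if
\begin{equation}\label{eq:kfe}
\langle p_t,f\rangle-\langle p_s,f\rangle=\int_s^t\langle p_r,L_rf\rangle\,dr,
\qquad f\in C_c^\infty(\R^d),\quad 0\le s\le t<1 .
\end{equation}
We write $\cC(\Lambda,R)$ for the fields with $\Lambda^{-1}I\le a\le\Lambda I$ and $|b|\le R$. For a set $\cM$ of probability measures, $\cP(\Lambda,R,\cM)$ is the set of paths with $p_0\in\cM$ that are generated by some field in $\cC(\Lambda,R)$.
\end{definition}

Suppose that $X_t=\Phi(Y_t)$ satisfies $dX_t=v_t\,dt+\sigma_t\,dW_t$, where $W$ is a Brownian motion, $\Lambda^{-1}I\le\sigma_t\sigma_t^{\top}\le\Lambda I$ and $|v_t|\le R$. By It\^o's formula, its marginals are generated by
\[
a(t,x)=\E[\sigma_t\sigma_t^\top\mid X_t=x],\qquad b(t,x)=\E[v_t\mid X_t=x].
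\]
This field lies in $\cC(\Lambda,R)$ and parametrises the marginal generator of \cite{BNM}. Conversely, every path generated by $(a,b)\in\cC(\Lambda,R)$ consists of the marginals of a weak solution of
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+a(t,X_t)^{1/2}\,dW_t
\end{equation}
(Theorem~\ref{thm:superposition}). Thus $\cP(\Lambda,R,\cM)$ is exactly the set of paths of It\^o processes that obey these bounds and start in $\cM$, whatever latent structure drives them.

\subsection{Merging All Paths}

Let $\Wass$ denote the quadratic Wasserstein distance, defined as an infimum over couplings.

\begin{theorem}[Common generator]\label{thm:common}
For $d\ge2$ and $\Lambda\ge1$ there is $\Lambda'=\Lambda'(d,\Lambda)$ with the following property. Let $R\ge0$, let $\cM$ be a tight set of probability measures on $\R^d$, and let $Z\subset[0,1]$ be a closed Lebesgue-null set containing $0$ and $1$. Then there is one field
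\[
(a,b)\in\cC(\Lambda',\Lambda'R)
\]
which, for every $p\in\cP(\Lambda,R,\cM)$, generates a path $q$ such that
\[
q_t=p_t\qquad\text{for all }t\in Z .
\]
Moreover $\Wass(p_t,q_t)\le C\dist(t,Z)^{1/2}$ for all $t$, with $C=C(d,\Lambda,R)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:common}.
\end{proof}

\begin{remark}
Taking $Z$ to be a fine grid makes the modification uniformly small, with no effect on $\Lambda'$. Taking $R=0$ gives $b=0$. The single equation $dX_t=a(t,X_t)^{1/2}dW_t$ then has a weak solution with the initial and terminal laws of any given $\Lambda$-elliptic It\^o martingale started in $\cM$.
\end{remark}

\subsection{A Universal Generator}

Bounded coefficients cannot reach every target. This restriction disappears if the drift may grow at the terminal time, as it does for Brownian bridges.

\begin{theorem}[Universal generator]\label{thm:universal}
For every $d\ge2$ there are a constant $C$ and a field $(a,b)$ on $[0,1)\times\R^d$ with
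\[
C^{-1}I\le a(t,x)\le CI,\qquad |b(t,x)|\le\frac{C}{1-t},
\]
such that, for all probability measures $\mu_0,\mu_1$ on $\R^d$, the field generates a path $q$ with $q_0=\mu_0$ and $q_1=\mu_1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:universal}.
\end{proof}

\begin{remark}[Sharpness]
Both theorems are false for $d=1$, and in neither can $a$ be required to be continuous. In those cases \eqref{eq:sde} is unique in law on every $[0,T]$ with $T<1$ \cite[Chapter~7]{SV}. The bound $C/(1-t)$ cannot be replaced by an integrable function of $t$, since the laws reachable from $\delta_0$ would then have bounded first moments.
\end{remark}

\subsection{The Generator Matching Loss}

If $(a,b)$ is the marginal generator of a model with path $q$, the quadratic marginal loss of a learnt field $(\hat a,\hat b)$ is
\[
L_{\mathrm{gm}}(\hat a,\hat b)=\int_0^1\!\!\int\bigl(|a-\hat a|^2+|b-\hat b|^2\bigr)\,q_t(dx)\,dt .
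\]
It differs from the conditional loss by a constant \cite{GM,BNM}. Call a field \emph{regular} if it is smooth on $(0,1)\times\R^d$ and locally Lipschitz in $x$, uniformly in $t$. For a regular field in $\cC(\Lambda,R)$, equation \eqref{eq:sde} has a unique strong solution. We call the law of $X_1$ the \emph{output} of the field.

\begin{corollary}[Vanishing loss with a prescribed output]\label{cor:loss}
In Theorem~\ref{thm:common}, let $Z=\{0,1\}$ and $\cM=\{\mu_0\}$, where $\mu_0$ has a density. The field $(a,b)$ and the modified paths can be chosen so that the following holds for all $p,p'\in\cP(\Lambda,R,\cM)$, with all samplers started from $\mu_0$.
\begin{enumerate}
\item[(i)] There are regular fields $(\hat a_k,\hat b_k)\in\cC(\Lambda',\Lambda'R)$ whose loss along the modification $q$ of $p$ tends to $0$, and whose outputs tend to $p_1'$.
\item[(ii)] There are also regular fields $(a_k,b_k)\in\cC(\Lambda',\Lambda'R)$, with outputs tending to $p_1$, such that the loss of $(\hat a_k,\hat b_k)$ against the model $(a_k,b_k)$ tends to $0$.
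\end{enumerate}
The outputs converge weakly, and in total variation if the limit has a density.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:loss}.
\end{proof}

\begin{remark}
Every model in (ii) has a uniquely solvable KFE, so assuming uniqueness does not restore a uniform error bound. By contrast, if a regular model is learnt with $\hat a=a$, Girsanov's theorem bounds the relative entropy of the data with respect to the output by $\frac12\Lambda' L_{\mathrm{gm}}$.
\end{remark}

\subsection{Examples}

Let $X_0\sim N(0,I)$. Let $\xi\sim\nu$ be a data point, where $\nu$ is supported in the ball of radius $r$, and let $X_0,\xi,W$ be independent.

\subsubsection{A static latent variable}
The interpolant $X_t=X_0+t\xi+W_t$ has unit diffusion and drift bounded by $r$. Theorem~\ref{thm:common} gives one bounded field, depending only on $d$ and $r$, which transports $N(0,I)$ to $\nu*N(0,2I)$ for every such $\nu$. Its ellipticity constant depends only on $d$.

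\subsubsection{A latent process without drift}
Suppose that $\nu$ is centred. As in stochastic localisation \cite{El}, put $Y_t=t\xi+W_t$, and let $m_t$ and $\Gamma_t$ be the conditional mean and covariance of $\xi$ given $(Y_s)_{s\le t}$. The filtering equations are $dY_t=m_t\,dt+d\overline W_t$ and $dm_t=\Gamma_t\,d\overline W_t$, with $\overline W$ a Brownian motion. Hence
\[
X_t=X_0+Y_t+(1-t)m_t\qquad\text{satisfies}\qquad dX_t=\bigl(I+(1-t)\Gamma_t\bigr)\,d\overline W_t .
\]
Since $0\le\Gamma_t\le r^2I$, Theorem~\ref{thm:common} applies with $R=0$. One driftless, uniformly elliptic generator therefore reaches $\nu*N(0,2I)$ for every centred $\nu$ in the ball. By Corollary~\ref{cor:loss}, a minimising sequence for any one of these data sets can sample any other in the limit.

\section{Nearly Isotropic Generators in High Dimension}

The constant $\Lambda'$ above is large. For finite families in high dimension, very little anisotropy is needed. We write $\|\cdot\|$ for the operator norm of a matrix.

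\begin{theorem}[Exponentially many paths]\label{thm:highdim}
Let $0<\varepsilon\le1/48$ and $4N\le\exp\bigl(\varepsilon^2(d-4)/32\bigr)$. For $\alpha=1,\dots,N$ let $p^\alpha$ be a path generated by a field with $\|a^\alpha-I\|\le\varepsilon$ and $|b^\alpha|\le R$. Let $Z$ be as in Theorem~\ref{thm:common}. Then there is one field with
\[
\|a-I\|\le24\varepsilon,\qquad |b|\le8R,
\]
which generates paths $q^1,\dots,q^N$ with $q^\alpha_t=p^\alpha_t$ for all $t\in Z$ and all $\alpha$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:highdim}.
\end{proof}

For instance, take $N$ models with $a^\alpha=I$ and arbitrary bounded drifts. Once $d$ exceeds a constant multiple of $\log(4N)$, they can be merged with
\[
\|a-I\|\le136\sqrt{\log(4N)/(d-4)},
\]
however far apart their data distributions are.

\section{Discussion}

The uniqueness hypothesis of Generator Matching cannot be replaced by bounds on the coefficients. Under such bounds alone, the exact minimiser of the loss can be the same for all data distributions. A guarantee for learnt diffusion matrices must use more information, such as a modulus of continuity or a Cordes-type condition.

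These are worst-case results. The common field is only Borel, and the modified paths need not come from latent processes with the Feller and continuity properties assumed in \cite{BNM}. Nothing here contradicts the theorems of that paper. Nor do we claim that gradient descent selects the sequences in Corollary~\ref{cor:loss}. We do not know the best value of $\Lambda'(d,\Lambda)$, or whether tightness can be dropped from Theorem~\ref{thm:common}.

\appendix

\section{Standard Facts about Diffusions}\label{app:facts}

Put $\Omega=(0,1)\times\R^d$.

\begin{theorem}[Superposition {\cite[Thm.~2.6]{Fi}, \cite[Thm.~2.5]{Tr}}]\label{thm:superposition}
If a field in $\cC(\Lambda,R)$ generates $p$, then \eqref{eq:sde} has a weak solution with $X_t\sim p_t$ for every $t\in[0,1]$.
\end{theorem}

\begin{theorem}[Krylov's estimate {\cite[Ch.~2, \S3]{Kr}}]\label{thm:krylov}
If $X$ solves \eqref{eq:sde} for a field in $\cC(\Lambda,R)$, then for every Borel $f\ge0$,
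\[
\E\int_0^1f(t,X_t)\,dt\le C(d,\Lambda,R)\,\|f\|_{L^{d+1}(\Omega)}.
\]
\end{theorem}

For a path generated by a field in $\cC(\Lambda,R)$, the first theorem gives
\begin{equation}\label{eq:holder}
\Wass(p_s,p_t)\le(\sqrt{d\Lambda}+R)\,|t-s|^{1/2}.
\end{equation}
In particular, if $\cM$ is tight, so is the set of all marginals of paths in $\cP(\Lambda,R,\cM)$. By the second theorem and duality, $p_t(dx)\,dt$ has a density $n$ with
\begin{equation}\label{eq:Lq}
\|n\|_{L^{(d+1)/d}(\Omega)}\le C(d,\Lambda,R).
\end{equation}

\begin{lemma}\label{lem:compact}
Every sequence in $\cP(\Lambda,R,\{\mu\})$ has a subsequence converging weakly, at every time, to a path. Every field in $\cC(\Lambda,R)$ generates at least one path from each initial law $\mu$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:holder}, tightness and the Arzel\`a--Ascoli theorem. For the second, mollify the field in $x$, solve the resulting Lipschitz equations, and take a convergent subsequence of paths. The densities converge weakly in $L^{(d+1)/d}$ by \eqref{eq:Lq}. The fields converge boundedly and almost everywhere, so \eqref{eq:kfe} passes to the limit.
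\end{proof}

\section{From Splittings to Generators}\label{app:realise}

This appendix reduces Theorems~\ref{thm:common} and~\ref{thm:highdim} to algebraic statements.

\subsection{States and splittings}

Let $H=\mathrm{Sym}_d\times\R^d$, and let $H_+\subset H$ consist of the pairs with a positive definite matrix. Fix $R\ge0$, and let a map $c=(A,\beta)$ with values in $H$ stand for the field $(a,b)=(A,R\beta)$. For a path with density $n$, the KFE is linear in the variable $(n,B,J)=n\,(1,c)\in V:=\R\times H$:
\begin{equation}\label{eq:linear}
\partial_tn=\tfrac12\sum_{i,j}\partial_i\partial_jB_{ij}-R\operatorname{div}J .
\end{equation}
We use the linear functionals
\[
\ell_0(n,B,J)=n,\qquad \ell_e(n,B,J)=e\cdot Be\quad(|e|=1).
\]
As Step 2 below shows, a solution can oscillate rapidly in time if $\ell_0$ stays fixed, and rapidly in the direction $e$ if $\ell_e$ stays fixed.

Let $\cI$ be any non-empty index set. Let $\cA\subset\cK$ be non-empty, bounded, open, convex subsets of $H$ with $\overline\cK\subset H_+$.

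\begin{definition}
A \emph{state} is an element $u=(n^\alpha(1,c^\alpha))_{\alpha\in\cI}$ of the Banach space $\ell^\infty(\cI;V)$ with $\inf_\alpha n^\alpha>0$. Put $\osc u=\sup_{\alpha,\alpha'}|c^\alpha-c^{\alpha'}|$. The state is \emph{free} if the closure of $\{c^\alpha\}$ lies in $\cA$. It is \emph{merged} if all $c^\alpha$ equal one point of $\cK$.

Two states $u,v$ are \emph{compatible} if there is one functional $\ell\in\{\ell_0\}\cup\{\ell_e:|e|=1\}$ with $\ell(u^\alpha)=\ell(v^\alpha)$ for all $\alpha$. A \emph{splitting} of $u$ is a finite binary tree of states with root $u$, in which each internal node is a convex combination of its two children, and these children are compatible. The \emph{weight} of a leaf is the product of the convex coefficients along its branch.

The pair $(\cA,\cK)$ is \emph{merging for $\cI$} if every free state has a splitting whose leaves are free or merged, with the free leaves having total weight at most $1/2$. A leaf that is both counts as merged.
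\end{definition}

The states form an open set, on which $u\mapsto(c^\alpha)\in\ell^\infty(\cI;H)$ and $\osc$ are continuous.

\begin{proposition}\label{prop:realise}
Suppose $(\cA,\cK)$ is merging for $\cI$. Let the paths $p^\alpha$, $\alpha\in\cI$, have tight initial laws and be generated by Borel maps $c^\alpha$ with values in one compact subset of $\cA$. Let $Z\subset[0,1]$ be a closed null set containing $0$ and $1$. Then one Borel map $c$ with values in $\overline\cK$ generates, for every $\alpha$, a path $q^\alpha$ which equals $p^\alpha$ on $Z$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:realise}}

We take $Z=\{0,1\}$ until Step 6.

\paragraph{Step 1: smoothing with fixed endpoints.}
Let $\cA_0\subset\cA$ be a compact convex set containing all values of the $c^\alpha$. For $\kappa\in(0,1)$ and $|s|\le1$, the map $\phi_s(t)=t+\kappa st(1-t)$ is an increasing bijection of $[0,1]$. The pair of measures
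\[
\Bigl(p^\alpha_{\phi_s(t)},\ \phi_s'(t)\,c^\alpha(\phi_s(t),\cdot)\,p^\alpha_{\phi_s(t)}\Bigr)
\]
solves \eqref{eq:linear}. So does its average $(\bar p^\alpha_t,\bar m^\alpha_t)$ in $s$ against a smooth probability density compactly supported in $(-1,1)$. Let $g_\delta$ be the density of $N(0,\delta I)$, and put
\[
n_0^\alpha=g_{\kappa t(1-t)}*\bar p_t^\alpha,\qquad
u_0^\alpha=\Bigl(n_0^\alpha,\ g_{\kappa t(1-t)}*\bar m^\alpha_t+\kappa(1-2t)\,n_0^\alpha\,(I,0)\Bigr).
\]
Since $\partial_\delta g_\delta=\frac12\Delta g_\delta$, this again solves \eqref{eq:linear}. Its coefficient is within $O(\kappa)$ of $\cA_0$, so for small $\kappa$ it lies in a fixed compact subset of $\cA$. The measures $n_0^\alpha(t,x)\,dx$ tend to $p_0^\alpha$ as $t\to0$ and to $p_1^\alpha$ as $t\to1$.

Substituting $\tau=\phi_s(t)$ for $s$ writes $u_0^\alpha(t,x)$ as an integral of smooth kernels against $(1,c^\alpha)\,p^\alpha_\tau(dy)\,d\tau$. For $t$ in a compact subset of $(0,1)$, each $(t,x)$-derivative of these kernels is bounded. Hence each derivative of $u_0^\alpha$ is bounded there, uniformly in $\alpha$. By tightness of all the marginals, $n_0^\alpha$ is bounded away from zero on compact subsets of $\Omega$, uniformly in $\alpha$. Thus $u_0$ is a continuous map from $\Omega$ to the free states.

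\paragraph{Step 2: localised waves.}
A \emph{perturbation} in an open cube $Q\subset\Omega$ is a map $w\in C_c^\infty(Q;\ell^\infty(\cI;V))$ with $\int_Qw=0$, all of whose components solve \eqref{eq:linear}.

Let $v',v''$ be compatible through $\ell$, and put $D=v'-v''$. Set $\zeta=t$ if $\ell=\ell_0$, and $\zeta=e\cdot x$ if $\ell=\ell_e$. Let $\chi\in C_c^\infty(Q)$, and let $h$ be smooth and $1$-periodic with mean zero. We claim that there are perturbations $w_\omega$ with
\begin{equation}\label{eq:wave}
\sup_Q\|w_\omega-\chi\,h(\omega\zeta)D\|\longrightarrow0\qquad(\omega\to\infty).
\end{equation}
Take periodic functions $h_1,h_2$ with $h_2'=h_1$ and $h_1'=h$. Write $D^\alpha=(m,B,J)$ and $P\psi=\frac12\sum_{i,j}B_{ij}\partial_i\partial_j\psi-RJ\cdot\nabla\psi$. If $\ell=\ell_0$, so that $m=0$, put
\[
\psi=\omega^{-1}\chi\,h_1(\omega t),\qquad w_\omega^\alpha=(P\psi,\ B\,\partial_t\psi,\ J\,\partial_t\psi).
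\]
If $\ell=\ell_e$, so that $e\cdot Be=0$, put
\[
\psi=\omega^{-2}\chi\,h_2(\omega\, e\cdot x),\qquad
w_\omega^\alpha=D^\alpha\,\partial_e^2\psi+\bigl(0,\ 2(m\,\partial_t\psi-P\psi)\,e\otimes e,\ 0\bigr).
\]
Direct substitution verifies \eqref{eq:linear}. Every entry is a sum of derivatives of $\psi$, so the integral is zero. In both cases $P\psi=O(\omega^{-1})$; in the second this uses $e\cdot Be=0$. This gives \eqref{eq:wave}, and the error is uniform in $\alpha$ because it is linear in $D^\alpha$.

\paragraph{Step 3: merging a constant state.}
Let $U_0$ be the set of states for which
\[
\overline{\{c^\alpha\}}\subset\lambda\cA+(1-\lambda)c\qquad\text{for some }\lambda\in(0,1],\ c\in\cK.
\]
This set is open. It contains the free states (take $\lambda=1$) and the merged states (take $\lambda$ small and use that $\cK$ is open). Each of its elements is a convex combination of a free state and the merged state $(n^\alpha(1,c))_\alpha$, and these two are compatible through $\ell_0$.

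Let $U_{j+1}$ be the union of all segments joining compatible elements of $U_j$, and put $U=\bigcup_jU_j$. Translating both endpoints by the same vector preserves compatibility, so $U$ is open. It contains the segment between any two of its compatible elements. By convexity, all coefficients of states in $U$ lie in $\cK$.

Fix $\eta>0$ and let $G=\{v\in U:\osc v<\eta\}$. For an open set $S$, let $S^r$ be the set of points whose closed $r$-ball lies in $S$. Call $\varphi\in[0,1]$ \emph{admissible} for $v\in U$ if there is $r>0$ such that every open cube $Q\subset\Omega$ carries a perturbation $w$ with
\begin{equation}\label{eq:admissible}
v+w(z)\in U^r\quad\text{for all }z\in Q,\qquad
\bigl|\{z\in Q:v+w(z)\notin G^r\}\bigr|\le\varphi|Q|.
\end{equation}
Let $F(v)$ be the infimum of the admissible numbers. Taking $w=0$ shows that $1$ is always admissible and that $F=0$ on merged states. We claim that
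\begin{equation}\label{eq:convex}
F\bigl(\lambda v'+(1-\lambda)v''\bigr)\le\lambda F(v')+(1-\lambda)F(v'')
\end{equation}
for compatible $v',v''\in U$ and $\lambda\in(0,1)$.

Put $v=\lambda v'+(1-\lambda)v''$. Let $\varphi',\varphi''$ be admissible for $v',v''$. Choose $r$ so small that both are admissible with radius $2r$ and the segment $[v',v'']$ lies in $U^{2r}$. Fix $Q$ and a small $\delta>0$. Mollifying a step function gives a smooth periodic $h$ with mean zero and values in $[-\lambda,1-\lambda]$, equal to $1-\lambda$ on an interval of length $\lambda-\delta$ and to $-\lambda$ on an interval of length $1-\lambda-\delta$. Take $0\le\chi\le1$ equal to $1$ on a subcube of volume $(1-\delta)|Q|$.

The map $v+\chi h(\omega\zeta)D$ takes values in $[v',v'']$. For large $\omega$ it equals $v'$ on finitely many disjoint open cubes of total volume at least $(\lambda-3\delta)|Q|$. Likewise it equals $v''$ on further disjoint cubes of total volume at least $(1-\lambda-3\delta)|Q|$. Take $\omega$ so large that the error in \eqref{eq:wave} is also below $r$. On each of these cubes, add to $w_\omega$ the perturbation supplied by \eqref{eq:admissible} for $v'$ or $v''$. The sum satisfies \eqref{eq:admissible} for $v$, with radius $r$ and exceptional fraction at most $\lambda\varphi'+(1-\lambda)\varphi''+6\delta$. Since $r$ does not depend on $Q$, this proves \eqref{eq:convex}.

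Let $F^*\le1$ be the supremum of $F$ over free states. In a splitting with free or merged leaves, every node belongs to $U$. The merging property and \eqref{eq:convex} therefore give $F^*\le F^*/2$, so $F^*=0$. By \eqref{eq:convex} again, $F$ vanishes on $U_0$ and then on all of $U$. This holds for every $\eta>0$.

\paragraph{Step 4: iteration.}
Let $\Omega_k=[2^{-k-1},1-2^{-k-1}]\times[-k,k]^d$ for $k\ge1$, and put $j_0=0$. Suppose that $u_{k-1}\colon\Omega\to U$ is continuous. Apply Step 3 with $\eta=1/k$ and $\varphi=2^{-k}/|\Omega_k|$ to each $v$ in the compact set $u_{k-1}(\Omega_k)$, obtaining a radius $r(v)$. Cover this set by finitely many balls with centres $v_i$ and radii $r(v_i)/2$.

Choose an integer $j_k>\max(j_{k-1},k)$ such that $u_{k-1}$ varies by less than $\min(1/k,\min_ir(v_i)/2)$ on each dyadic cube of side $2^{-j_k}$ in $\Omega_k$. On each such cube, $u_{k-1}$ stays within $r(v_i)$ of some $v_i$. Add the perturbation for $v_i$ on that cube. The result is a continuous map $u_k\colon\Omega\to U$ with
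\begin{equation}\label{eq:bad}
\bigl|\{z\in\Omega_k:\osc u_k(z)\ge1/k\}\bigr|\le2^{-k}.
\end{equation}

Write $u_k^\alpha=n_k^\alpha(1,c_k^\alpha)$. This is a smooth solution of \eqref{eq:linear} which equals $u_0^\alpha$ outside a compact subset of $\Omega$. Integrating \eqref{eq:linear} in $x$ shows that perturbations do not change the total mass at any time. Hence $n_k^\alpha(t,x)\,dx$ is a path from $p_0^\alpha$ to $p_1^\alpha$, generated by the $\cK$-valued map $c_k^\alpha$.

\paragraph{Step 5: the limit.}
Fix $\alpha$. By \eqref{eq:Lq}, the sequence $(u_k^\alpha)_k$ is bounded in $L^{(d+1)/d}(\Omega)$. Let $u^\alpha$ be a weak limit point, with first component $n^\alpha$. Let $\Pi_k$ denote averaging over dyadic cubes of side $2^{-j_k}$. All perturbations added from step $k$ onwards have zero mean on these cubes. Therefore, on $\Omega_k$,
\[
\Pi_ku^\alpha=\Pi_ku^\alpha_{k-1},\qquad\text{and so}\qquad|\Pi_ku^\alpha-u_{k-1}^\alpha|\le1/k .
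\]
Dyadic averages of $u^\alpha$ converge to $u^\alpha$ almost everywhere and in $L^1_{\mathrm{loc}}(\Omega)$. Hence the whole sequence $u_k^\alpha$ does too.

By \eqref{eq:bad} and the Borel--Cantelli lemma, $\osc u_k\to0$ almost everywhere. Fix $\alpha_0\in\cI$. Define $c=\lim_kc_k^{\alpha_0}$ where this limit exists, and let $c$ be a fixed point of $\cA$ elsewhere. This map is Borel and does not depend on $\alpha$. Almost everywhere on $\{n^\alpha>0\}$, the sequence $(1,c_k^\alpha)$ converges to $u^\alpha/n^\alpha$. Since $\osc u_k\to0$, we obtain
\begin{equation}\label{eq:coefconv}
c_k^{\alpha'}\to c\quad\text{a.e.\ on }\{n^\alpha>0\},\qquad\text{for all }\alpha,\alpha'\in\cI.
\end{equation}
Almost everywhere on $\{n^\alpha=0\}$ we have $u^\alpha=0$, because $\cK$ is bounded. Thus $u^\alpha=n^\alpha(1,c)$ almost everywhere.

By Lemma~\ref{lem:compact}, a subsequence of the paths $n_k^\alpha\,dx$ converges to a path $q^\alpha$. It has the endpoints of $p^\alpha$ and the space-time density $n^\alpha$. Convergence in $L^1_{\mathrm{loc}}$ gives \eqref{eq:kfe} for $c$ and $q^\alpha$ when $0<s<t<1$, and continuity extends it to the endpoints.

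\paragraph{Step 6: general $Z$.}
Parabolic scaling maps any compact time interval to $[0,1]$. It changes $R$ but leaves the values of $c^\alpha$ unchanged. At any fixed time the marginals of the $p^\alpha$ are tight. We may therefore apply Steps 1--5 on the closure of each component of $[0,1]\setminus Z$. For $t\in Z$, put $q_t^\alpha=p_t^\alpha$ and let $c(t,\cdot)$ be a fixed point of $\cA$.

For $f\in C_c^\infty(\R^d)$, the function $t\mapsto\langle q_t^\alpha,f\rangle$ is Lipschitz on $Z$ and on the closure of each component, with a common constant. It is therefore Lipschitz on $[0,1]$. Its derivative equals $\langle q_t^\alpha,L_tf\rangle$ almost everywhere outside the null set $Z$. Hence $q^\alpha$ is a path generated by $c$. \qed

\section{Proof of the Common Generator Theorem}\label{app:common}

\subsection{A splitting for arbitrary families}

\begin{lemma}\label{lem:split}
Let $d\ge2$. Let $\cA\subset H$ be bounded, open and convex, with $(I,0)\in\cA$ and $\overline\cA\subset H_+$. Then there is a set $\cK$, depending only on $\cA$, such that $(\cA,\cK)$ is merging for every index set $\cI$.
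\end{lemma}

\begin{proof}
All constants below depend only on $\cA$.

\emph{Reduction to three coordinates.} We use a variant of the Motzkin--Wasow decomposition \cite{MW}. Choose $\delta>0$ with $\overline\cA-(\delta I,0)\subset H_+$. If $(A,\beta)\in H_+$ and $A=\sum_i\lambda_i\,e_i\otimes e_i$ is a spectral decomposition, then
\[
(A,\beta)=\sum_i\lambda_i\,(e_i\otimes e_i,\ \beta/\tr A).
\]
Cover the compact set $\overline\cA-(\delta I,0)$ by finitely many simplices with vertices in $H_+$, and decompose the vertices in this way. We obtain unit vectors $e_1,\dots,e_M$ and vectors $y_1,\dots,y_M$ such that every $c=(A,\beta)\in\overline\cA$ can be written as
\[
c=(\delta I,0)+\sum_{j=1}^M\lambda_j(c)\,(e_j\otimes e_j,\,y_j),\qquad 0\le\lambda_j(c)\le\tr A .
\]
No regularity of $\lambda_j$ in $c$ is needed. For each $j$ set
\[
E_0=(1,0,0),\qquad E_1=(0,\,e_j\otimes e_j,\,y_j),\qquad E_2=(0,\,I-e_j\otimes e_j,\,-y_j).
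\]
A free state $(n^\alpha(1,c^\alpha))_\alpha$ is the average over $j$ of the states
\begin{equation}\label{eq:triple}
f_0E_0+f_1E_1+f_2E_2,\qquad (f_0,f_1,f_2)(\alpha)=n^\alpha\bigl(1,\ \delta+M\lambda_j(c^\alpha),\ \delta\bigr).
\end{equation}
These all have the same value of $\ell_0$, so removing them one at a time is a splitting.

Fix $j$. Since $d\ge2$, there is a unit vector $e'\perp e_j$. The functionals $\ell_0,\ell_{e_j},\ell_{e'}$ read off the coordinates $f_0,f_1,f_2$. We now work with triples $f=(f_0,f_1,f_2)$ of functions on $\cI$ that are bounded above and bounded away from zero. A \emph{cut} is a decomposition $f=f'+f''$ into such triples in which $f'_k=\lambda f_k$ for some $k$ and some constant $\lambda\in(0,1)$. It expresses $f$ as a convex combination of the compatible states $f'/\lambda$ and $f''/(1-\lambda)$, with weights $\lambda$ and $1-\lambda$. All properties used below are invariant under multiplying a triple by a positive constant, so we omit these normalising factors.

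For positive functions $g,h$ on $\cI$, Hilbert's projective pseudometric is
\[
\varrho(g,h)=\sup\log(g/h)-\inf\log(g/h).
\]
It ignores constant factors, and $\varrho(g,\sqrt{gh})=\varrho(h,\sqrt{gh})=\frac12\varrho(g,h)$. Define the \emph{spread} and the \emph{radius} of a triple by
\[
\spr f=\max_{i,k}\ \sup\,(f_i/f_k),\qquad \rad f=\min_k\max_i\varrho(f_k,f_i)\le2\log\spr f .
\]
The triples \eqref{eq:triple} have spread at most a constant $L_0$. Since $E_0+E_1+E_2=(1,I,0)$, we can fix $\tau\in(0,1]$ such that every triple of spread at most $e^{7\tau}$ is a free state, for each $j=1,\dots,M$.

\emph{Halving the radius.} Suppose $\spr f\le L$. Let $k$ attain the minimum in $\rad f$, and let $i,l$ be the other two indices. Put $\epsilon=\tau/(2L)$. Listing coordinates in the order $(k,i,l)$, make the cut
\[
f'=\Bigl(\tfrac12f_k,\ \ f_i-\epsilon\sqrt{f_kf_l},\ \ \epsilon\sqrt{f_kf_i}\Bigr),\qquad
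f''=\Bigl(\tfrac12f_k,\ \ \epsilon\sqrt{f_kf_l},\ \ f_l-\epsilon\sqrt{f_kf_i}\Bigr).
\]
We have $1-\tau/2\le f_i'/f_i\le1$, so $\varrho(f_i',f_i)\le\tau$. Therefore
\[
\varrho(f_l',f_k')=\tfrac12\varrho(f_k,f_i),\qquad \varrho(f_l',f_i')\le\tfrac12\varrho(f_k,f_i)+\tau .
\]
Using $l$ as the centre gives $\rad f'\le\frac12\rad f+\tau$. Every coordinate of $f'$ lies between $\epsilon f_k/L$ and $Lf_k$, so $\spr f'\le L^2/\epsilon$. By symmetry, the same bounds hold for $f''$.

Repeat this on both children for $T$ generations, updating $L$ each time, where $2^{1-T}\log L_0\le\tau$. Every resulting triple satisfies
\[
\rad f\le3\tau,\qquad\spr f\le L_1,
\]
with a constant $L_1$.

\emph{Restoring the spread.} Take one such triple and fix $\alpha_0\in\cI$. Put
\[
s_k=\frac{\min_if_i(\alpha_0)}{2f_k(\alpha_0)}\in\Bigl[\frac1{2L_1},\frac12\Bigr],\qquad \epsilon_1=\frac{\tau}{8L_1^2}.
\]
Starting from $g=f$, make three cuts, for $k=0,1,2$ in turn. At step $k$, remove from the current triple $g$ the triple whose $k$th coordinate is $(1-s_k)g_k$ and whose other two coordinates are $\epsilon_1g_k$. Continue with the remainder.

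In this procedure coordinate $i$ is multiplied once by $s_i$, and is decreased twice by at most $\epsilon_1L_1f_i$. Since $2\epsilon_1L_1\le\tau s_i/2$, all remainders are positive, and the final remainder $\tilde f$ satisfies
\[
(1-\tau/2)\,s_if_i\le\tilde f_i\le s_if_i .
\]
The three functions $s_if_i$ agree at $\alpha_0$, and their mutual $\varrho$-distances are at most $6\tau$. Hence $\spr\tilde f\le e^{7\tau}$, and $\tilde f$ is free. Its weight relative to $f$ is $s_0s_1s_2\le1/8$.

In each removed triple, the ratios of the coordinates do not depend on $\alpha$ and lie in $[\epsilon_1,1/\epsilon_1]$. Its coefficient is therefore independent of $\alpha$ and belongs to
\[
\bigl\{\,r_1(e_j\otimes e_j,\,y_j)+r_2(I-e_j\otimes e_j,\,-y_j)\ :\ r_1,r_2\in[\epsilon_1,1/\epsilon_1],\ 1\le j\le M\,\bigr\}.
\]
This is a compact subset of $H_+$. Let $\cK$ be a small open convex neighbourhood of the convex hull of its union with $\overline\cA$. Then all removed triples are merged, and the remaining leaves are free with total weight at most $1/8$.
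\end{proof}

\subsection{Proof of Theorem~\ref{thm:common}}

Let $\cA=\{(A,\beta):(2\Lambda)^{-1}I<A<2\Lambda I,\ |\beta|<2\}$, and take $\cK$ from Lemma~\ref{lem:split}. Choose $\Lambda'$ so that $(\Lambda')^{-1}I\le A\le\Lambda'I$ and $|\beta|\le\Lambda'$ on $\overline\cK$. It depends only on $d$ and $\Lambda$.

Let $\cI=\cP(\Lambda,R,\cM)$. For each path choose a generating field $(a^\alpha,b^\alpha)\in\cC(\Lambda,R)$. Put $c^\alpha=(a^\alpha,b^\alpha/R)$, or $c^\alpha=(a^\alpha,0)$ if $R=0$. Proposition~\ref{prop:realise} gives the common field and the modified paths. The Wasserstein bound follows from \eqref{eq:holder}, applied to $p$ and to $q$ between $t$ and a nearest point of $Z$. \qed

\section{Proof of the Universal Generator Theorem}\label{app:universal}

\paragraph{The field.}
Let $\Lambda'=\Lambda'(d,1)$. For $k\ge0$ put $t_k=1-2^{-k}$ and
\[
\cM_k=\Bigl\{\mu:\Bigl(\int|x|^2\,d\mu\Bigr)^{1/2}\le k^2\Bigr\}.
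\]
By parabolic scaling, Theorem~\ref{thm:common} holds on $[t_k,t_{k+1}]$. Apply it with $\Lambda=1$, drift bound $2^{k+1}$ and the tight set $\cM_k$. Choose the grid $Z$ so fine that the modification is at most $2^{-k}$ in $\Wass$. Joining the resulting fields gives $(a,b)$ on $[0,1)\times\R^d$ with
\[
(\Lambda')^{-1}I\le a\le\Lambda'I,\qquad |b|\le\frac{2\Lambda'}{1-t}.
\]

\paragraph{A reference process.}
Countable mixtures of paths generated by $(a,b)$ are again generated by $(a,b)$. We may therefore assume that $\mu_0$ is supported in a ball of radius $r$ about the origin. Choose $K$ such that
\begin{equation}\label{eq:K}
r+2\sqrt{d\Lambda'}+2\Lambda'k\le k^2\qquad\text{for all }k\ge K .
\end{equation}
By Lemma~\ref{lem:compact}, the field generates a path $(q_t)_{t\le t_K}$ from $\mu_0$. Let $\pi$ be the nearest-point projection onto the closed unit ball. Take $X_{t_K}\sim q_{t_K}$, $\xi\sim\mu_1$ and $W$ independent, and solve
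\[
dX_t=-\frac{\pi(X_t-\xi)}{1-t}\,dt+dW_t,\qquad t_K\le t<1 .
\]

We check that $X_t\to\xi$ almost surely. The process $S_t=X_t-\xi-(W_t-W_1)$ satisfies
\[
\dot S_t=-\frac{\pi(S_t+W_t-W_1)}{1-t}.
\]
Fix $\delta\in(0,1)$. For $t$ near $1$ we have $|W_t-W_1|\le\delta/2$. Since $\pi$ is $1$-Lipschitz, at such times
\[
\frac{d}{dt}|S_t|\le-\frac{\delta}{2(1-t)}\qquad\text{whenever }|S_t|\ge\delta .
\]
The right side is not integrable up to $1$, so eventually $|S_t|\le\delta$. Hence the law $p_t$ of $X_t$ tends weakly to $\mu_1$.

\paragraph{Replacing the reference path.}
The drift bounds and Theorem~\ref{thm:superposition} give, for $k\ge K$,
\[
\|X_{t_k}\|_{L^2}\le r+\sqrt{d\Lambda'}+2\Lambda'K\log2+\sqrt d+(k-K)\log 2 .
\]
By \eqref{eq:K}, $p_{t_k}\in\cM_k$. On $[t_k,t_{k+1}]$ the process $X$ has unit diffusion and drift at most $2^{k+1}$. So on this interval $(a,b)$ generates a path $q$ with the same endpoints as $p$ and with $\Wass(p_t,q_t)\le2^{-k}$. Joining these pieces extends $q$ to $[0,1)$, and $q_t\to\mu_1$ weakly as $t\to1$. \qed

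\section{Proof of Corollary~\ref{cor:loss}}\label{app:loss}

We use the objects constructed in Steps 4 and 5 of Appendix~\ref{app:realise}. For an index $\alpha$ and $\delta>0$ put
\[
c^\alpha_{k,\delta}=\frac{g_\delta*(n_k^\alpha c_k^\alpha)}{g_\delta*n_k^\alpha},
\]
with convolution in $x$. This map is smooth on $\Omega$ and takes values in $\overline\cK$. The $x$-derivatives of its numerator and denominator are bounded uniformly in $t$. By tightness, the denominator is bounded away from zero on compact subsets of $\R^d$, uniformly in $t$. Hence the field is regular. By linearity of \eqref{eq:linear}, it generates the path $g_\delta*n_k^\alpha$ from $g_\delta*\mu_0$ to $g_\delta*p_1^\alpha$.

The density $n_k^\alpha$ is continuous and positive. So, as $\delta\to0$, we have $c^\alpha_{k,\delta}\to c_k^\alpha$ uniformly on $\Omega_k$, and $g_\delta*n_k^\alpha\to n_k^\alpha$ in $L^1(\Omega)$. Choose $\delta_k\to0$ so that both errors are at most $1/k$, and write $\hat c_k^\alpha=c^\alpha_{k,\delta_k}$.

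Let $\hat q^{\alpha,k}$ be the path of the sampler with field $\hat c_k^\alpha$ started from $\mu_0$. By uniqueness and Theorem~\ref{thm:superposition}, the same transition kernels carry $g_{\delta_k}*\mu_0$ along the path $g_{\delta_k}*n_k^\alpha$. Markov kernels contract total variation. At every $t\in[0,1]$ the two paths therefore differ by at most $\|g_{\delta_k}*\mu_0-\mu_0\|_{\mathrm{TV}}$, which tends to $0$ because $\mu_0$ has a density. Thus $\hat q_1^{\alpha,k}\to p_1^\alpha$ in the stated sense. Scheff\'e's lemma gives $n_k^\alpha\to n^\alpha$ in $L^1(\Omega)$, so also
\begin{equation}\label{eq:tv}
\hat q_t^{\alpha,k}(dx)\,dt\longrightarrow q_t^\alpha(dx)\,dt\quad\text{in total variation.}
\end{equation}

Let $\alpha,\alpha'$ be the indices of $p,p'$. By \eqref{eq:coefconv}, both $\hat c_k^\alpha$ and $\hat c_k^{\alpha'}$ converge to $c$ almost everywhere with respect to $q_t^\alpha(dx)\,dt$. Let $(\hat a_k,\hat b_k)$ be the field of $\hat c_k^{\alpha'}$, and let $(a_k,b_k)$ be the field of $\hat c_k^\alpha$. Bounded convergence proves (i), and together with \eqref{eq:tv} it proves (ii). \qed

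\section{Proof of Theorem~\ref{thm:highdim}}\label{app:highdim}

Let $\cI=\{1,\dots,N\}$ and
\[
\cA=\{(A,\beta):\|A-I\|<2\varepsilon,\ |\beta|<2\},\qquad
\cK=\{(A,\beta):\|A-I\|<24\varepsilon,\ |\beta|<8\}.
\]
By Proposition~\ref{prop:realise}, it suffices to show that this pair is merging for $\cI$. The idea is to make the $N$ densities almost disjoint by $d$ small oscillations, and then to give each density the coefficient it needs where it dominates.

\paragraph{A code.}
By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{\pm1\}^d$. Since $N\le e^{d/8}$, the greedy Gilbert--Varshamov construction gives words $\sigma^1,\dots,\sigma^N\in\{\pm1\}^d$ at mutual distance at least $d/4$. Put $\gamma=\varepsilon/2$, and for $s\in\{\pm1\}^d$ define
\[
\rho^\alpha(s)=\prod_{j=1}^d(1+\gamma\sigma_j^\alpha s_j),\qquad
\rho_k^\alpha(s)=\prod_{j\ne k}(1+\gamma\sigma_j^\alpha s_j).
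\]
Let $\E$ be the uniform average over $s$, and let $\PR_\alpha$ be the law with density $\rho^\alpha$. Let $T_k(s)$ be the least index $\alpha$ maximising $\rho_k^\alpha(s)$. It does not depend on $s_k$. For $\alpha'\ne\alpha$, the Bhattacharyya bound gives
\[
\PR_\alpha(T_k=\alpha')\le\E\sqrt{\rho_k^\alpha\rho_k^{\alpha'}}\le(1-\gamma^2)^{(d/4-1)/2}\le e^{-\varepsilon^2(d-4)/32}\le\frac1{4N}.
\]
The stochastic matrix $M_k=(\PR_\alpha(T_k=\alpha'))_{\alpha,\alpha'}$ is therefore within $1/2$ of the identity in the maximum row sum norm. Its inverse has norm at most $2$, also when it acts on $N$-tuples from any normed space.

\paragraph{The splitting.}
Take a free state $u=(n^\alpha(1,A^\alpha,\beta^\alpha))_\alpha$. Write $A^\alpha=I+\diag(h_1^\alpha,\dots,h_d^\alpha)+O^\alpha$, where $O^\alpha$ has zero diagonal. Then $|h_k^\alpha|<2\varepsilon$ and $\|O^\alpha\|<4\varepsilon$. Regard $h_k$, $O$ and $\beta$ as $N$-tuples, and define
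\[
A(s)=I+\diag\Bigl((M_k^{-1}h_k)^{T_k(s)}\Bigr)_{k\le d}+(M_1^{-1}O)^{T_1(s)},\qquad
\beta(s)=(M_1^{-1}\beta)^{T_1(s)} .
\]
By construction,
\[
\E[\rho^\alpha(s)A(s)]=A^\alpha,\qquad \E[\rho^\alpha(s)\beta(s)]=\beta^\alpha,\qquad
\|A(s)-I\|<12\varepsilon,\qquad|\beta(s)|<4 .
\]
Moreover $|A_{kk}(s)-1|<4\varepsilon$, and $A_{kk}(s)$ does not depend on $s_k$.

Obtain $\tilde A^\alpha(s)$ from $A(s)$ by dividing its $k$th diagonal entry by $1+\gamma\sigma_k^\alpha s_k$, for every $k$. Put
\[
u(s)=\bigl(n^\alpha\rho^\alpha(s)\,(1,\tilde A^\alpha(s),\beta(s))\bigr)_\alpha .
\]
If $e_k$ is the $k$th coordinate vector, then
\[
\ell_{e_k}(u^\alpha(s))=n^\alpha\rho_k^\alpha(s)A_{kk}(s).
\]
This does not depend on $s_k$, and its mean is $n^\alpha\,\E[\rho^\alpha(s) A_{kk}(s)]=n^\alpha A^\alpha_{kk}$. The other entries of $u(s)$ also have the required means, so $\E\,u(s)=u$. The conditional means $\E[u(s)\mid s_1,\dots,s_k]$ therefore form a splitting of $u$ with leaves $u(s)$, in which siblings at level $k$ are compatible through $\ell_{e_k}$.

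Finally, $u(s)$ is the midpoint of the two states
\[
\Bigl(n^\alpha\rho^\alpha(s)\bigl(1,\ 2A(s)-I,\ 2\beta(s)\bigr)\Bigr)_\alpha,\qquad
\Bigl(n^\alpha\rho^\alpha(s)\bigl(1,\ I+2(\tilde A^\alpha(s)-A(s)),\ 0\bigr)\Bigr)_\alpha ,
\]
which are compatible through $\ell_0$. The first is merged. The second is free, because
\[
2\,\|\tilde A^\alpha(s)-A(s)\|\le2(1+4\varepsilon)\frac{\gamma}{1-\gamma}<2\varepsilon .
\]
The leaves of the second kind have total weight $1/2$, so $(\cA,\cK)$ is merging for $\cI$. \qed

\end{document}
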